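# Selfish Pricing in Large Ad Hoc Networks: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract—** We ask how much traffic a large ad hoc network carries when every user sets its own price for relaying. The network is a grid of $N$ users with uniformly random destinations and fixed row-column routes. Each user charges one price per unit flow. Utilities are smooth, with initial slope and curvature bounded above and below, and overloads are resolved by a monotone rule that starves no user, such as proportional throttling. With high probability, the optimal social welfare is $\Theta(N^{2/3})$, whereas every Nash or correlated equilibrium has expected welfare and throughput $O(N^{1/3})$. A pure Nash equilibrium attains this order. The best equilibrium thus falls polynomially short even of the $\Theta(\sqrt N)$ obtained by giving all users the same rate. If relays may quote a separate price to each user, the best equilibrium has welfare $\Theta(\sqrt N)$.

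## I. Introduction

An ad hoc network works only if its users forward each other's packets. Qiu and Marbach [1], [2] proposed to leave this to a market, in which each user names a price for relaying and buys relay service along its own route. They showed that the resulting allocation maximizes social welfare when demand is very elastic, that is, when a relay has no market power. Prices then act as the shadow prices of Kelly *et al.* [3]. They left the equilibrium of the general case as an open problem.

In this paper, we determine the order of the best equilibrium welfare, with no elasticity assumption, for a standard model of a large network. The $N$ users sit on a square grid, choose destinations at random, and route first along a row and then along a column. Equal rates give a total throughput of order $\sqrt N$, the order found by Gupta and Kumar [4] (see also [5]). Under the assumptions of Section II, the following holds with high probability.

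| Allocation | Social welfare |
|---|---|
| Social optimum | $\Theta(N^{2/3})$ |
| Best equilibrium, one price per relay and customer | $\Theta(N^{1/2})$ |
| Best equilibrium, one price per relay, as in [1] | $\Theta(N^{1/3})$ |

The last line is our main result. Its upper bound covers all pure, mixed and correlated equilibria, so the loss cannot be repaired by a price adaptation algorithm that selects a better equilibrium.

One cause of the loss is familiar. The relays on a route sell complementary services, and each adds its own markup, as in Cournot's model [6]. This drives a user with $k$ relays down to a rate of order $1/k$. But it does not explain the exponent $1/3$, because $N$ users with $\sqrt N$ relays each would still send $\sqrt N$ in total. For that to happen, the prices must leave most users just barely willing to send. There are as many prices as users, so no count of dimensions rules this out. Our main technical result does rule it out: any price vector that admits many long flows must leave some flows a large surplus, and their relays then profit from charging more.

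Strategic pricing of complementary links has been studied by He and Walrand [7], Acemoglu and Ozdaglar [8], and Chawla and Roughgarden [9]. For a single source and sink with $M$ monopolists and demand with a monotone hazard rate, Anshelevich and Sekar [10] construct an equilibrium within a tight factor $1+M$ of the optimum. Babaioff *et al.* [11] study networks of sellers who cannot discriminate between buyers, mostly for bundles of two goods, and construct instances in which all pure equilibria are poor. Xi and Yeh [12] obtain efficient equilibria for a single source with nonlinear tariffs. These works treat special topologies or worst-case instances. We know of no earlier scaling law for price-setting relays under random traffic.

Two standard techniques enter our proofs. We sum deviation inequalities over users, as in smoothness arguments [13], and we take a union bound over a discretized family of sets, as in the bracketing method [14].

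Section II gives the model and the results. Section III derives the inequalities that an equilibrium must satisfy, and Section IV bounds the number of users that a price vector can admit. Section V combines these into the upper bound. Section VI constructs a matching equilibrium and finds the optimal welfare. Section VII treats other pricing formats and general networks.

## II. Pricing Model

We largely keep the notation of [1]. Each user $n\in\mathcal N=\{1,\dots,N\}$ sends along a fixed route. Let $r_n$ be its set of relays, excluding $n$ and its destination, and let $k_n=|r_n|$. Put $G(m)=\{n:m\in r_n\}$, $H(m)=G(m)\cup\{m\}$ and $\Delta=\max_m|H(m)|$.

User $m$ has capacity $C_m$. A rate vector $x\ge0$ is *feasible* if $\sum_{n\in H(m)}x_n\le C_m$ for all $m$. User $m$ charges $\mu_m\ge0$ per unit of relayed flow, so user $n$ pays $\lambda_n=\sum_{m\in r_n}\mu_m$ per unit.

### A. User Utility Function

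Fix a constant $\kappa\ge1$.

**Assumption 1:** Each utility function $U_n:[0,C_n]\to\mathbb R_+$ is nondecreasing and three times continuously differentiable, with $U_n(0)=0$ and $|U_n'''|\le\kappa$. The quantities $C_n$, $v_n:=U_n'(0)$ and $-U_n''(x)$ lie in $[1/\kappa,\kappa]$.

Users may have different utilities. The logarithmic utility in the numerical study of [1] satisfies the assumption.

The throughput is $T=\sum_nx_n$ and the social welfare is $W=\sum_nU_n(x_n)$. Let $W^*$ be the largest welfare of a feasible rate vector. Note that

$$U_n(x)\le\kappa x,\qquad\text{and}\qquad U_n(x)\ge \frac{x}{2\kappa}\ \text{ for }x\le\kappa^{-2}.\tag{1}$$

### B. User Demand Function

Let $D_n(\lambda)$ maximize $U_n(x)-\lambda x$ over $[0,C_n]$. By Assumption 1, $D_n$ is nonincreasing and $\kappa$-Lipschitz, vanishes exactly when $\lambda\ge v_n$, and satisfies

$$D_n(v_n-\sigma)\ge\min\{\sigma,1\}/\kappa,\qquad 0\le\sigma\le v_n.\tag{2}$$

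In [1], a user may hold back its own traffic to make room for paying traffic, and its rate always lies between $D_n(\lambda_n+\mu_n)$ and $D_n(\lambda_n)$. We therefore take a *strategy* of user $n$ to be a pair $(\mu_n,\nu_n)$ with $0\le\nu_n\le\mu_n$. Its demand is

$$d_n=D_n(\lambda_n+\nu_n).$$

### C. Overload

To define a game, we must say what is delivered when the demand vector $d$ is not feasible. This is not fully specified in [1]. We allow any measurable rule $x=X(d)$ of the following kind.

**Assumption 2:** The vector $X(d)$ is feasible and $X(d)\le d$. Furthermore,

(a) $X(d)=d$ whenever $d$ is feasible;

(b) if $d'\le d$, then $d'-X(d')\le d-X(d)$;

(c) $X_n(d)\ge d_n/(\kappa^2\Delta)$ for all $n$.

Part (b) says that nobody's unserved demand grows when demands fall. Part (c) says that nobody is starved. Both are immediate for *proportional throttling*,

$$X_n(d)=d_n\min\Big\{1,\ \min_{m\in r_n\cup\{n\}}\frac{C_m}{\sum_{j\in H(m)}d_j}\Big\}.$$

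### D. User Optimization Problem

With $x=X(d)$ and $y_n=\sum_{j\in G(n)}x_j$, user $n$ chooses its strategy to maximize the net benefit

$$R_n=U_n(x_n)-\lambda_nx_n+\mu_ny_n,$$

taking the strategies of the other users as given. Payments cancel in the sum over users, and $x_n\le D_n(\lambda_n)$. Hence

$$\sum_nR_n=W,\qquad R_n\ge\mu_ny_n.\tag{3}$$

Our upper bound needs only one kind of deviation. A *surcharge* $t>0$ by user $m$ replaces $\mu_m$ by $\mu_m+t$. We call a probability distribution on strategy profiles *$\rho$-stable* if no constant surcharge raises the expected net benefit of the user who applies it by more than $\rho$. Every pure, mixed or correlated equilibrium is $0$-stable. The empirical distribution of any price adaptation process is $\rho$-stable once each user's average regret against surcharges is at most $\rho$.

### E. Random Network

Let $N=s^2$ and place the users on the grid $\{1,\dots,s\}^2$, with links between horizontal and vertical neighbors. The capacity $C_n$ stands for the constant rate that an interference-free periodic schedule gives to a node.

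Utilities and capacities are fixed first. Each user then draws its destination uniformly and independently from the grid. Its route follows its own row to the column of the destination, and then follows that column. A user whose destination is itself or a neighbor has no relays.

"With high probability" refers to the draw of destinations as $N\to\infty$. The symbol $\mathbb E$ refers to the randomness of the strategies in a given network. All implied constants depend only on $\kappa$, and $N$ is taken sufficiently large.

### F. Results

**Theorem 1:** Under Assumptions 1 and 2, the random network has the following properties with high probability.

(i) $W^*=\Theta(N^{2/3})$.

(ii) For every $\rho\ge 0$, every $\rho$-stable distribution satisfies
$$\mathbb EW\le\kappa\,\mathbb ET\le O(N^{1/3})+N\rho .$$
In particular, every Nash or correlated equilibrium has expected welfare and throughput $O(N^{1/3})$.

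(iii) There is a pure Nash equilibrium with feasible demands whose welfare and throughput are $\Theta(N^{1/3})$.

The equilibria considered in [1] have no traffic loss. For equilibria whose demands are feasible almost surely, the proof does not use Assumption 2(b) or 2(c), so the way overloads are shared is irrelevant.

## III. Surcharges

Given a price vector $\mu$, call user $n$ *active* if $\lambda_n<v_n$. Only active users send traffic. Call user $n$ *cheap* if

$$\lambda_n+\mu_n\le v_n-\frac1{4\kappa},$$

and let $S=S(\mu)$ be the sum of $k_n$ over the cheap users. The next lemma holds in every network.

**Lemma 1:** Consider a $\rho$-stable distribution and put $B=\mathbb EW+N\rho$. Then

$$t\sum_nk_n\,\mathbb E(x_n-\kappa t)^+\le B\quad\text{for all }t>0,\tag{4}$$

$$\mathbb ES\le64\kappa^5\Delta B.\tag{5}$$

*Proof:* Let $d^m$ and $x^m$ be the demands and rates after user $m$ applies the surcharge $t$. By (3), its new net benefit is at least $t\sum_{n\in G(m)}x^m_n$. Summing the stability condition over $m$ gives

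$$t\sum_n\sum_{m\in r_n}\mathbb Ex_n^m\le B.$$

We have $d^m\le d$ and $d_n-d^m_n\le\kappa t$. Assumption 2(b) then gives $x_n^m\ge(x_n-\kappa t)^+$, which proves (4).

Now take $t=1/(8\kappa)$. If $n$ is cheap, then $d_n^m\ge1/(8\kappa^2)$ by (2), because $\nu_n\le\mu_n$. Assumption 2(c) gives $x^m_n\ge1/(8\kappa^4\Delta)$, which proves (5). ■

If $d$ is feasible, then so is $d^m$, and $x^m=d^m$. This justifies the remark after Theorem 1, since parts (b) and (c) of Assumption 2 are used nowhere else.

## IV. The Number of Active Users

### A. Preliminaries

For a set $E$ of ordered pairs of nodes, let $Z(E)$ be the number of users whose source-destination pair lies in $E$.

**Lemma 2:** For every fixed $E$ and $\theta>0$, each of the inequalities

$$\frac{|E|}{2N}-\theta\le Z(E)\le\frac{2|E|}N+\theta$$

fails with probability at most $e^{-\theta}$.

*Proof:* $Z(E)$ is a sum of independent indicators with total mean $p=|E|/N$. So the mean of $e^{Z(E)}$ is at most $e^{(e-1)p}\le e^{2p}$, and the mean of $e^{-Z(E)}$ is at most $e^{-(1-1/e)p}\le e^{-p/2}$. Apply Markov's inequality. ■

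The *span* of a pair is the larger of its horizontal and vertical distances. From now on, $\ell<s$ denotes a power of two. A pair or user has *class* $\ell$ if its span lies in $[\ell,2\ell)$. A user of class $\ell\ge2$ has at least $\ell/2$ relays. A user is *short* if it has at most $8$ relays.

**Lemma 3:** With high probability:

(a) for every $\ell$, at most $32\ell^2+\ln N$ users have span less than $2\ell$;

(b) $\Delta\le4s$;

(c) there are at most $\ln N$ short users, and any two of them are more than $100$ hops apart.

*Proof:* At most $16\ell^2N$ pairs have span less than $2\ell$, so (a) follows from Lemma 2 with $\theta=\ln N$.

A user in $H(m)$ lies in the row of $m$ or has its destination in the column of $m$. By Lemma 2 with $\theta=s$, no column receives more than $3s$ destinations. This gives (b).

Users are short independently, each with probability $O(1/N)$. The expected number of short users is thus $O(1)$, and the expected number of pairs of them within $100$ hops is $O(1/N)$. This gives (c). ■

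### B. A Bound for All Price Vectors

Let $A_\ell(\mu)$ be the number of active users of class $\ell$, and put

$$g_\ell=1+\big|\log_2(\ell/N^{1/3})\big| .$$

**Proposition 1:** With high probability, for all $\ell\ge N^{1/3}$ and all $\mu\in\mathbb R_+^N$ simultaneously,

$$A_\ell(\mu)=O\Big(g_\ell^2\sqrt{N\ell}+g_\ell\sqrt{\ell/N}\;S(\mu)\Big).$$

Uniformity in $\mu$ is essential, since prices are chosen after the destinations are known. The rest of this section proves the proposition.

Fix $\ell\ge N^{1/3}$ and let $w$ be the smallest power of two with $w\ge\sqrt{N/\ell}$. Then $2\le w\le\ell$ and $\log_2(\ell/w)\le\frac32(g_\ell-1)$.

At most $16\ell wN$ pairs of class $\ell$ have horizontal or vertical distance less than $w$. By Lemma 2, these pairs account for at most $33\ell w=O(\sqrt{N\ell})$ users, except with probability $e^{-\ell w}\le e^{-s}$.

Every other pair of class $\ell$ has a *shape* $(a,b)$. Here $a$ and $b$ are the powers of two such that the horizontal distance lies in $[a,2a)$ and the vertical distance in $[b,2b)$. We have $\max\{a,b\}=\ell$ and $\min\{a,b\}=Mw$, where $M$ is a power of two with $1\le M\le\ell/w$. There are at most $3g_\ell$ shapes. Fix one of them.

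### C. Rounding the Prices

Let $\varepsilon=1/(12\kappa)$ and $J=\lceil\kappa/\varepsilon\rceil$. The *price* of a set of nodes is the sum of $\mu$ over the set.

Cut each row, starting from position $1$, into *blocks* of $a/M$ consecutive nodes. The last block may be incomplete. Place an *anchor* between positions $ia$ and $ia+1$ for every integer $i\ge1$ with $ia<s$. Each anchor lies on a block boundary. For each anchor and each of its two sides, define

$$f(j)=\min\Big\{J,\ \big\lfloor\varepsilon^{-1}\cdot(\text{price of the first $j$ blocks on that side})\big\rfloor\Big\},\qquad 0\le j\le2M.$$

Blocks beyond the edge of the grid are empty. Treat the columns in the same way, with $b$ in place of $a$. The list of all these functions is the *pattern* of $\mu$.

There are at most $2(N/a+N/b)\le4N/(Mw)$ functions. Each is nondecreasing with $f(0)=0$, so it is determined by the first $j$, if any, at which it reaches each of the levels $1,\dots,J$. The number of patterns is therefore at most $e^\Gamma$, where

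$$\Gamma=\frac{4JN}{Mw}\ln(2M+1).$$

Note that $\Gamma\ge s$ and $M\Gamma=O(g_\ell\sqrt{N\ell})$.

Call a pair $(u,z)$ active or cheap if user $u$ would be so with destination $z$. For a pattern $\pi$, define two sets of pairs.

- $E^+(\pi)$ consists of the pairs of shape $(a,b)$ that are active under *some* price vector with pattern $\pi$.
- $E^-(\pi)$ consists of the pairs with at least $Mw/2$ relays that are cheap under *every* price vector with pattern $\pi$.

Neither set depends on the draw of destinations.

**Lemma 4:** For every pattern $\pi$, we have $|E^+(\pi)|\le O(N\ell w)+4M\,|E^-(\pi)|$.

*Proof:* Mark every incomplete block. Also mark the $j$th block on a side of an anchor whenever the corresponding function has $f(j)>f(j-1)$. Mark a node if its row block or its column block is marked. The marked row blocks contain at most

$$2J\cdot\frac Na\cdot\frac aM+s\cdot\frac aM\le(2J+1)\frac NM$$

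nodes, and the same holds for columns.

The *corner* of a pair $(u,z)$ is the node $c$ in the row of $u$ and the column of $z$. A given node is the source, corner or destination of at most $12ab=12\ell Mw$ pairs of shape $(a,b)$. So only $O(N\ell w)$ such pairs have a marked source, corner or destination.

Let $(u,z)$ be any other pair in $E^+(\pi)$. Since $u$ and $c$ are at distance in $[a,2a)$, an anchor lies between them. Say that $u$ is in the $i$th block on one side, with function $f$, and $c$ is in the $j$th block on the other side, with function $\tilde f$. Then $i,j\le2M$. Put

$$P=\varepsilon\big(f(i-1)+\tilde f(j-1)\big),$$

and define $Q$ in the same way from a column anchor between $c$ and $z$.

The blocks that enter $P$ and $Q$ are disjoint sets of relays of $(u,z)$. As the pair is active under some price vector with pattern $\pi$, we get

$$P+Q<v_u\le\kappa.$$

So the four function values involved are less than $J$. Since $u$, $c$ and $z$ are unmarked, these values do not change when the blocks containing $u$, $c$ and $z$ are added. Under every price vector with pattern $\pi$, it follows that:

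- the row segment from $u$ to $c$, ends included, has price less than $P+2\varepsilon$;
- the column segment from $c$ to $z$, ends included, has price less than $Q+2\varepsilon$;
- the row block of $c$ and the column block of $c$ each have price less than $\varepsilon$.

We now shorten one arm of the route.

*Case 1: $Q\ge6\varepsilon$.* Let $z'$ be any node in the column block of $c$. The source and relays of $(u,z')$ have total price less than
$$P+3\varepsilon<v_u-3\varepsilon=v_u-1/(4\kappa).$$
This pair has at least $a-1\ge Mw/2$ relays, so it lies in $E^-(\pi)$. Each $(u,c)$ arises from at most $2b$ pairs of shape $(a,b)$ and yields $b/M$ pairs $(u,z')$. Different choices of $(u,c)$ yield different pairs. Hence at most $2M|E^-(\pi)|$ pairs fall under this case.

*Case 2: $Q<6\varepsilon$.* Let $u'$ be any node in the row block of $c$. The source and relays of $(u',z)$ have total price less than
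$$Q+3\varepsilon<3/(4\kappa)\le v_{u'}-1/(4\kappa).$$
This pair has at least $b-1\ge Mw/2$ relays, so it lies in $E^-(\pi)$. Each $(c,z)$ arises from at most $2a$ pairs and yields $a/M$ pairs $(u',z)$, which determine $(c,z)$. Again at most $2M|E^-(\pi)|$ pairs fall under this case. ■

*Proof of Proposition 1:* For every pattern $\pi$, apply Lemma 2 with $\theta=2\Gamma$, using the upper bound for $E^+(\pi)$ and the lower bound for $E^-(\pi)$. The total failure probability is at most $2e^{-\Gamma}\le2e^{-s}$. There are $O(\log^2N)$ shapes over all classes, so with high probability none of these bounds fails.

Now let $\mu$ be any price vector and let $\pi$ be its pattern. The number of active users of shape $(a,b)$ is at most $Z(E^+(\pi))$. By Lemma 4,

$$Z(E^+(\pi))\le O(\ell w)+\frac{8M|E^-(\pi)|}N+2\Gamma\le O(\ell w)+16M\,Z(E^-(\pi))+34M\Gamma .$$

The users counted by $Z(E^-(\pi))$ are cheap under $\mu$ and have at least $Mw/2$ relays each. Thus $Z(E^-(\pi))\le2S(\mu)/(Mw)$, and

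$$Z(E^+(\pi))\le O\big(g_\ell\sqrt{N\ell}\big)+32\sqrt{\ell/N}\;S(\mu).$$

Sum over the at most $3g_\ell$ shapes and add the $O(\sqrt{N\ell})$ users set aside in Subsection IV-B. ■

## V. Equilibrium Analysis

*Proof of Theorem 1(ii):* Assume the conclusions of Lemma 3 and Proposition 1. Consider a $\rho$-stable distribution, with $B$ as in Lemma 1.

Users of span less than $2$ send $O(\ln N)$ in total. For each class $\ell\ge2$, choose a surcharge $t_\ell>0$. An active user of class $\ell$ satisfies $x_n\le\kappa t_\ell+(x_n-\kappa t_\ell)^+$, and an inactive user sends nothing. Applying (4) with $t=t_\ell$ and using $k_n\ge\ell/2$, we obtain

$$\mathbb ET\le O(\ln N)+\kappa\sum_{\ell\ge2}t_\ell\,\mathbb EA_\ell+\sum_{\ell\ge2}\frac{2B}{\ell\,t_\ell}.\tag{6}$$

Take $t_\ell=32\kappa g_\ell^2/\ell$. Since $\sum_\ell g_\ell^{-2}\le2\sum_{j\ge1}j^{-2}<4$, the last sum is at most $B/(4\kappa)$.

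By Lemma 3(a), the classes below $N^{1/3}$ contribute

$$O\Big(\sum_{\ell<N^{1/3}}g_\ell^2\Big(\ell+\frac{\ln N}{\ell}\Big)\Big)=O(N^{1/3})$$

to the first sum. By Proposition 1, the other classes contribute

$$O\Big(\sum_{\ell\ge N^{1/3}}\Big(g_\ell^4\sqrt{N/\ell}+\frac{g_\ell^3\,\mathbb ES}{\sqrt{N\ell}}\Big)\Big)=O\big(N^{1/3}+N^{-2/3}\,\mathbb ES\big).$$

Here we used that $\sum_{j\ge0}(2+j)^42^{-j/2}$ converges.

By (5) and Lemma 3(b), $N^{-2/3}\mathbb ES=O(N^{-1/6}B)$. For large $N$, inequality (6) therefore gives

$$\kappa\,\mathbb ET\le O(N^{1/3})+B/2.$$

Finally, $B\le\kappa\,\mathbb ET+N\rho$ by (1). Rearranging proves the claim. ■

## VI. A Matching Equilibrium

We now construct an equilibrium in which $\Omega(N^{2/3})$ users, each with about $N^{1/3}$ relays, send at rates of order $N^{-1/3}$. Their routes cross, so some relays must choose one price for two customers. We must also prevent other users from traveling along the same relays.

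### A. Selecting the Users

Let $h=N^{1/3}/(16\kappa)$ and $q=8\lceil\kappa h\rceil$, so that $q=(\frac12+o(1))N^{1/3}$. Place $\lfloor s/q\rfloor^2=\Theta(N^{1/3})$ disjoint $q\times q$ *cells* in the grid. The *core* of a cell consists of the nodes whose two coordinates within the cell lie in $(q/4,3q/4]$. A user is *local* to a cell if both it and its destination lie in that cell.

A user $n$ is a *candidate* if:

- its two coordinates within its cell lie in $(q/4,q/2]$;
- its destination has strictly larger coordinates in both directions;
- the indices of its row and of its destination's column are divisible by $8$;
- $v_nh\le k_n\le1.1\,v_nh$.

The route of a candidate lies in the core, because $1.1\kappa h<q/4$. A candidate is *selected* if no other user local to the same cell shares its row or its destination's column.

Discard every cell that comes within $100$ hops of a short user. Let $F$ be the set of selected users in the remaining cells.

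**Lemma 5:** With high probability, $|F|=\Omega(N^{2/3})$. Every node lies on at most two routes of $F$, and at least $3/4$ of the relays of each $n\in F$ lie on no other route of $F$.

*Proof:* In each cell, $\Theta(q^2)$ users are candidates with probability $\Theta(h^2/N)$ each. Given its destination, a candidate fails to be selected with probability at most
$$q\cdot q^2/N+q^2\cdot q/N\le1/2.$$
So the number of selected users in a cell has mean $\Omega(N^{1/3})$. These numbers are independent across cells and at most $q$ each. Their sum has mean $\Omega(N^{2/3})$ and variance $O(N)$, and Chebyshev's inequality applies. By Lemma 3(c), discarding cells removes only $O(q\ln N)$ users.

The selected users of a cell have distinct rows and distinct destination columns. So a node lies on at most two of their routes, and on two only if both its coordinates are divisible by $8$. At most $k_n/8+2\le k_n/4$ relays of $n$ are of this kind. ■

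*Proof of Theorem 1(i):* By Lemma 5, it is feasible to give the rate $1/(2\kappa^2)$ to every user of $F$. By (1), $W^*=\Omega(N^{2/3})$.

Conversely, every feasible $x$ has $\sum_nk_nx_n\le\kappa N$. Choose $\ell\in[N^{1/3},2N^{1/3})$. Users of span at least $2\ell$ send at most $\kappa N/\ell$ in total. By Lemma 3(a), there are $O(N^{2/3})$ other users, and each sends at most $\kappa$. Hence $W^*=O(N^{2/3})$. ■

Call a node *open* if it is a relay of a user in $F$, and *lone* if it is the only relay of some user. All other nodes are *closed*. A lone node is adjacent to a short user, so it is not open. In the rest of this section we assume the conclusions of Lemmas 3 and 5.

**Lemma 6:** Every user $n\notin F$ with at least two relays has at least two closed relays.

*Proof:* Suppose that $n$ has at most one closed relay.

First assume that $n$ has a lone relay $m$, which is the only relay of a short user $n'\ne n$. By Lemma 3(c), $n$ is not short. So it has two further relays within two hops of $m$. These are within three hops of $n'$ and hence are neither open nor lone, a contradiction.

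So all but at most one of the relays of $n$ are open. One of them lies in the core of a cell that was not discarded. If $n$ were not local to this cell, it would have at least $q/4$ relays in the cell outside the core, none of them open. Thus $n$ is local to the cell, and in particular it is not short.

It follows that $n$ has five consecutive relays in its own row or in its destination's column. By the selection rule, no user of $F$ in this cell has the same row or the same destination column as $n$. Within the cell, these two lines therefore contain open nodes only at positions divisible by $8$. At least four of the five relays are not open, a contradiction. ■

### B. Prices

For small $\sigma\ge0$, let $\phi_n(\sigma)=D_n(v_n-\sigma)$. On $[0,3/h]$ we have $U_n'(\phi_n(\sigma))=v_n-\sigma$. Assumption 1 then gives $\phi_n'\in[1/\kappa,\kappa]$ and $|\phi_n''|\le\kappa^4$. Consequently, uniformly in $n$ and in $\sigma\in[0,3/h]$,

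$$\phi_n(\sigma)/\phi_n'(\sigma)=(1+o(1))\,\sigma.\tag{7}$$

For a vector $\sigma\in[0.7/h,\,1.2/h]^F$ and an open node $m$, define

$$\mu_m(\sigma)=\frac{\sum_{n\in F\cap G(m)}\phi_n(\sigma_n)}{\sum_{n\in F\cap G(m)}\phi_n'(\sigma_n)}.\tag{8}$$

This is the first-order condition of relay $m$ when each of its customers $n$ pays $v_n-\sigma_n$ per unit flow in total.

**Lemma 7:** There is a vector $\sigma\in[0.7/h,\,1.2/h]^F$ with $\sum_{m\in r_n}\mu_m(\sigma)=v_n-\sigma_n$ for all $n\in F$.

*Proof:* We use the Poincaré–Miranda theorem [15]. It states that a continuous map $\Psi$ from a box in $\mathbb R^F$ to $\mathbb R^F$ has a zero if each component $\Psi_n$ is nonpositive on the face where the $n$th coordinate is smallest and nonnegative on the opposite face. Put

$$\Psi_n(\sigma)=\sigma_n+\sum_{m\in r_n}\mu_m(\sigma)-v_n.$$

By (7), $\mu_m(\sigma)$ is a weighted mean of the numbers $(1+o(1))\sigma_j$ with $j\in F\cap G(m)$. By Lemma 5, at least $3/4$ of the relays of $n$ have no other customer in $F$. If $\sigma_n=1.2/h$, then

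$$\sum_{m\in r_n}\mu_m(\sigma)\ge(1-o(1))\frac{k_n}h\Big(\tfrac34\cdot1.2+\tfrac14\cdot0.7\Big)\ge(1.075-o(1))\,v_n,$$

so $\Psi_n>0$. If $\sigma_n=0.7/h$, then

$$\sum_{m\in r_n}\mu_m(\sigma)\le(1+o(1))\frac{k_n}h\Big(\tfrac34\cdot0.7+\tfrac14\cdot1.2\Big)\le(0.9075+o(1))\,v_n,$$

so $\Psi_n<0$. ■

*Proof of Theorem 1(iii):* Set $\nu_n=0$ for all $n$, and choose the prices as follows.

- An open node charges $\mu_m=\mu_m(\sigma)$, with $\sigma$ from Lemma 7.
- A closed node charges $\kappa$.
- A lone node $m$ is the only relay of exactly one user $n'$, by Lemma 3(c). It charges a price $t\in[0,v_{n'}]$ that maximizes $t\min\{D_{n'}(t),C_m\}$. At this price $D_{n'}(t)\le C_m$, since otherwise a slightly higher price would be better.

*Feasibility.* Each $n\in F$ has demand $\phi_n(\sigma_n)=\Theta(1/h)$. By Lemma 6, the only other users with positive demand have at most one relay. Their routes meet neither each other nor the routes of $F$. With Lemma 5, this shows that $d$ is feasible, so $x=d$. By (1), the welfare and the throughput are $\Omega(|F|/h)=\Omega(N^{1/3})$.

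*Deviations.* Each user $m$ already obtains the maximum of $U_m(x)-\lambda_mx$, and it cannot change $\lambda_m$. If it changes its price to $t$, its relay income is at most

$$t\min\Big\{C_m,\ \sum_{n\in G(m)}D_n(\lambda_n-\mu_m+t)\Big\}.\tag{9}$$

It suffices to show that (9) never exceeds its present income.

For a closed node, (9) is zero, since by Lemma 6 each of its customers has another closed relay. For a lone node, only $n'$ contributes to the sum, and the price was chosen to maximize (9).

For an open node $m$, only users of $F$ contribute. Put $\omega_n=\sigma_n+\mu_m$, which lies between $(1.4-o(1))/h$ and $(2.4+o(1))/h$. Then (9) is at most $\sum_{n\in F\cap G(m)}\psi_n(t)$, where

$$\psi_n(t)=t\,\phi_n\big((\omega_n-t)^+\big).$$

On $[0,\omega_n]$ we have $\psi_n''=-2\phi_n'+t\phi_n''<0$. For $1.3/h\le t<\omega_n$, equation (7) gives

$$\psi_n'(t)=\phi_n'(\omega_n-t)\,\big[(1+o(1))(\omega_n-t)-t\big]<0,$$

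because $\omega_n-t\le(1.1+o(1))/h$. So $\sum_n\psi_n$ is concave on $[0,1.3/h]$ and nonincreasing afterwards. By (8), its derivative vanishes at $t=\mu_m<1.3/h$. This point is therefore a global maximum, and the value there is the present income of $m$.

The profile is thus a pure Nash equilibrium. The matching upper bound is part (ii). ■

The elasticity parameter of [1] is the external demand divided by the magnitude of its slope. For an open relay at these prices, it equals (8) and is $O(N^{-1/3})$. Each such relay has vanishing market power, yet the equilibrium attains a vanishing fraction of the optimal welfare, because the markups add up along routes whose length grows.

## VII. Extensions

### A. User-Specific Prices

Suppose now that relay $m$ may charge a separate price $\mu_{m,n}$ to each $n\in G(m)$. Then $\lambda_n=\sum_{m\in r_n}\mu_{m,n}$, and we allow any $\nu_n\ge0$.

**Theorem 2:** Under Assumptions 1 and 2, the following hold with high probability.

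(i) For every choice of fixed routes along the links of the grid, and with either uniform or user-specific prices, every correlated equilibrium has $\mathbb EW=O(\sqrt N)$.

(ii) With row-column routes and user-specific prices, there is a pure Nash equilibrium with $W=\Theta(\sqrt N)$.

*Proof:* (i) Let a surcharge raise all prices of a relay by $t$. The proofs of (4) and (6) are unchanged, with $B=\mathbb EW$, since a user of class $\ell\ge2$ has at least $\ell/2$ relays on any route. Take
$$t_\ell=32\kappa\big(1+\log_2(s/\ell)\big)^2/\ell$$
and bound $A_\ell$ by Lemma 3(a). Then (6) gives $\mathbb EW\le\kappa\,\mathbb ET\le O(s)+\mathbb EW/4$.

(ii) Let $\eta=1/(40\kappa^3)$. Consider the users in the first $\lfloor\eta s\rfloor$ columns whose destinations lie in columns beyond $s/2$. Each has between $s/4$ and $2s$ relays. By Lemma 2, with high probability there are $\Omega(N)$ of them, and no column receives more than $3\eta s$ of their destinations. So at most $4\eta s$ of their routes contain any given node.

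Remove the users whose routes contain a lone node or a user with at most one relay. By Lemma 3(c), this removes $O(s\ln N)$ users. Call the remaining set $F'$.

For $n\in F'$, equation (7) and continuity give a $\sigma_n\in(0,5\kappa/s]$ with
$$\sigma_n+k_n\,\phi_n(\sigma_n)/\phi_n'(\sigma_n)=v_n,$$
and necessarily $\sigma_n=\Omega(1/s)$. Each relay of $n$ charges it $\phi_n(\sigma_n)/\phi_n'(\sigma_n)$. A user with exactly one relay is charged as in Section VI. All other prices are $\kappa$, and $\nu=0$.

The load of $F'$ on any node is at most $4\eta s\cdot5\kappa^2/s=1/(2\kappa)$, so the demands are feasible. The income of a relay from a user in $F'$ is bounded by a function of the form $\psi_n$ above. This function is concave where it is positive and stationary at the chosen price. A user outside $F'$ with at least two relays is priced out by each of them. A lone node already earns the most it can from its one paying customer, and every user sends at its best rate. So no deviation is profitable. The welfare is $\Omega(N/s)=\Omega(\sqrt N)$, and (i) gives the upper bound. ■

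### B. A Fixed Price

The loss in Theorem 1 comes from the freedom to choose prices. One price fixed by the protocol is already close to optimal.

**Proposition 2:** In the random network, under Assumption 1 and proportional throttling, let $\mu_n=1/(2h)$ and $\nu_n=0$ for all $n$. Then $W=\Omega(N^{2/3}/\ln N)$ with high probability.

*Proof:* An active user has fewer than $2\kappa h$ relays. A given node lies on the routes of $O(h^3)=O(N)$ pairs with so few relays. By Lemma 2 with $\theta=2\ln N$, the total demand at every node is $O(\ln N)$. Each $n\in F$ has $\lambda_n\le0.55\,v_n$, so its demand is $\Omega(1)$ by (2) and its rate is $\Omega(1/\ln N)$. Apply Lemma 5 and (1). ■

### C. General Networks

Theorem 1 says that the welfare per user in the best equilibrium, $N^{-2/3}$, is of the order of the square of the optimal welfare per user. The same square appears as a lower bound in every network, for equilibria that are *non-malicious* in the sense of [11]: a user who relays nothing charges nothing. We do not claim that such an equilibrium always exists.

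**Proposition 3:** Consider any network under Assumption 1 and proportional throttling. Every non-malicious pure Nash equilibrium with feasible demands satisfies

$$\frac WN\ge\frac1{25\kappa^6}\Big(\frac{W^*}N\Big)^2.$$

*Proof:* Suppose that $\mu_m>0$. Then $m$ relays some traffic, so $\mu_m<\kappa$. Let $m$ deviate to $(\mu_m/2,0)$, and let $I$ be the new total demand of $G(m)$. By (2), $I\ge\mu_m/(2\kappa^2)$.

The total demand at any node $j$ is now at most $C_j+I+\kappa$. So $m$ relays at least $I/(1+\kappa^2+\kappa I)$. This expression increases with $I$ and is thus at least $\mu_m/(6\kappa^4)$. The equilibrium condition gives $R_m\ge\mu_m^2/(12\kappa^4)$, and therefore $\sum_m\mu_m^2\le12\kappa^4W$.

Let $x^*$ be a socially optimal allocation. Since $x_n=D_n(\lambda_n+\nu_n)$ and $\nu_n\le\mu_n$, we have $U_n(x_n^*)\le U_n(x_n)+(\lambda_n+\mu_n)x_n^*$. Sum over $n$ and use the feasibility of $x^*$, the Cauchy–Schwarz inequality and $W\le\kappa^2N$. This gives

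$$W^*\le W+\kappa\sum_m\mu_m\le\big(\kappa+\sqrt{12}\,\kappa^3\big)\sqrt{NW}\le5\kappa^3\sqrt{NW}.\qquad■$$

In the random network, with high probability, every equilibrium of this kind therefore has welfare $\Theta(N^{1/3})$.

## VIII. Conclusions

We studied the relay market of [1] without assuming that demand is very elastic. On a random grid with fixed row-column routes, and under Assumptions 1 and 2, the best equilibrium has welfare of order $N^{1/3}$, the square root of the optimum. User-specific prices raise this to $\sqrt N$, and no choice of fixed routes raises it further. With proportional throttling, a single price fixed by the protocol comes within a logarithmic factor of the optimum.

The results depend on fixed routes and linear prices. It remains open whether competition between routes, or nonlinear tariffs, can restore the order $N^{2/3}$. It is also open whether the exponent $1/3$ holds for straight-line routes between randomly placed nodes.
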